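# Sample complexity of approximate dynamic programming with (min,+) linear function approximation: the dependence on the horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Large Markov Decision Processes (MDPs) are solved by approximating the optimal state-action value function $Q^*$ with a few basis functions. Chandrashekar and Bhatnagar proposed to use the $(\min,+)$ span of $k$ basis functions. Their iteration amplifies errors only by the horizon $h=1/(1-\alpha)$, where $\alpha$ is the discount factor. With a simulator of noise variance $\sigma^2$, it therefore reaches accuracy $\delta$ from about $\sigma^2h^2/\delta^2$ samples per state-action pair. In this paper we show that no method can replace the number of pairs by a function of $k$ alone, and we find what must replace it.

We assume that $Q^*$ lies exactly in the span, that $k\ge2$ is fixed and that $h$ is large. The numbers of states and actions are unrestricted. For $\delta\le\sigma$, and up to logarithms of $h$, the worst-case number of samples is $\sigma^2h^{4-4/k}/\delta^2$ for estimating $Q^*$ in the max norm. It is $\sigma^2h^{4-4/(k+1)}/\delta^2$ for finding a policy that is $\delta$-optimal at a given state. If instead the rewards lie in $[0,1]$ and $\delta\le 1$, both problems take $h^{6-\Theta(1/k)}/\delta^2$ samples, whereas the exponent for look-up tables is $3$. The upper bounds count samples and not computation.

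## 1 Introduction

An MDP models a sequence of decisions made under uncertainty. With $n$ states, $d$ actions and discount factor $\alpha$, its solution is encoded in $Q^*\in\mathbf R^{nd}$, the fixed point of the $Q$-Bellman operator $H$. Estimating $Q^*$ is the problem of *prediction*, and finding a good policy is the problem of *control*. Often the model is available only through a simulator. For rewards in $[0,1]$, prediction to accuracy $\delta$ then takes $nd\,h^3/\delta^2$ samples up to logarithms, where $h=1/(1-\alpha)$ [2].

Approximate Dynamic Programming (ADP) tries to remove the factor $nd$ by working with $k\ll nd$ basis functions. With conventional linear function approximation (LFA), $nd$ can be replaced by $k$, keeping $h^3$, if the transition law is itself linear in the features and has anchor pairs [12]. If only $Q^*$ is linear, the cost can be exponential in $k$ [11]. See [5] for the case where $Q^*$ is nearly linear.

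Idempotent bases and test functions come from deterministic optimal control [1], where lower bounds on the number of basis functions are known [7]. Chandrashekar and Bhatnagar [3, 4] brought $(\min,+)$ LFAs to discounted MDPs. They showed that Approximate $Q$ Iteration (AQI) and its variational form (VAQI) are max-norm contractions. The error is at most $(2\epsilon+\beta)h$, where $\epsilon$ is the distance from $Q^*$ to the span and $\beta$ measures the test functions. (This is the bound reached in the proof in [3, Section 7]. We take the denominator $1+\alpha$ in the statement there to be a misprint.) Liu and Kolarijani [9] run related $(\max,+)$ schemes on a fixed batch of samples, and analyse their convergence and cost per iteration. None of these works determines how many samples are needed.

The contraction property gives a first answer. If $Q^*$ lies in the span and the noise has variance $\sigma^2$, then AQI needs about $nd\,\sigma^2h^2/\delta^2$ samples (Lemma 11). We determine how far this can be improved. In the following list of contributions, $Q^*$ lies in the span, $k\ge2$ is fixed and $h$ is large.

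1. For $\delta\le\sigma$, we show that every method needs order $\sigma^2h^{4-4/k}/\delta^2$ samples for prediction. For control at a given state it needs order $\sigma^2h^{4-4/(k+1)}/\delta^2$ (Theorem 6).
2. We match both bounds up to logarithms of $h$, for every basis and all $n$ and $d$ (Theorems 14 and 15). Thus for prediction the factor $nd$ can be lowered to about $h^{2-4/k}$ and no further.
3. For rewards in $[0,1]$ and $\delta\le1$, we show that order $h^{11/3}/\delta^2$ samples are needed with only three basis functions for prediction, or two for control (Theorem 8).
4. In that same setting, we show that the exponent of $h$ is $6-\Theta(1/k)$ for both problems (Theorem 10 and Corollary 1). It tends to twice the exponent for look-up tables.

Our lower bounds hide one good action among many, as in [5, 11]. What is new is that, for fixed $k$, the number of hiding places grows with the horizon. They form a grid with $m^{k-2}$ points. A method can try them one by one, or it can measure its distance to the good action through a signal weakened by a factor $h$. The two costs balance when $m^k=h^2$.

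The hard examples have a number of actions polynomial in $h$, and their bases depend on $\alpha$ and $\delta$. Our schemes may read the whole feature matrix, and we make no claim about their running time.

## 2 Markov Decision Processes

Let $S$ and $A$ be finite sets of $n$ states and $d$ actions. A pair $x=(s,a)$ has mean reward $g(x)$ and transition law $p(x,\cdot)$. We assume $h=1/(1-\alpha)\ge2$. The operator

$$(HQ)(x)=g(x)+\alpha\sum_{s'}p(x,s')\max_{a'}Q(s',a')$$

has the unique fixed point $Q^*$, and $J^*(s)=\max_aQ^*(s,a)$. A policy is a map $u:S\to A$, and $J_u$ is its value function. Write $x_t=(s_t,a_t)$ for its trajectory. For any $J:S\to\mathbf R$, telescoping gives

$$J_u(s_0)=J(s_0)+\mathbf E\sum_{t\ge0}\alpha^t\big(g(x_t)+\alpha J(s_{t+1})-J(s_t)\big).\tag{1}$$

### 2.1 Simulators

A call to the simulator at $x$ returns a fresh sample $(G,s')$ with $\mathbf EG=g(x)$ and $s'\sim p(x,\cdot)$. We consider two noise models.

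- **Model V (bounded variance).** $\operatorname{Var}(G+\alpha J^*(s'))\le\sigma^2$ at every pair, and the accuracy satisfies $0<\delta\le\sigma$.
- **Model B (bounded rewards).** $G\in[0,1]$, and $0<\delta\le1$.

An algorithm may be randomized and may choose its calls adaptively. It solves *prediction* if, with probability at least $2/3$, it returns $\tilde Q$ with $\|\tilde Q-Q^*\|_\infty\le\delta$. It solves *control* at $s_0$ if, with probability at least $2/3$, it returns $u$ with $J_u(s_0)\ge J^*(s_0)-\delta$.

## 3 (min,+) linear functions

Let $\Phi$ be a real $nd\times k$ matrix with columns $\phi_1,\dots,\phi_k$. For $r\in\mathbf R^k$ put

$$Q^r(x)=(\Phi\otimes r)(x)=\min_j\big(\phi_j(x)+r_j\big),\qquad \mathcal V=\{Q^r:r\in\mathbf R^k\}.$$

**Definition 1.** $N_V^{\rm pred}$ is the least $N$ with the following property. For all $n$, $d$ and $\Phi$, some algorithm that knows $\Phi,\alpha,\sigma,\delta$ and never makes more than $N$ calls solves prediction on every MDP of Model V with $Q^*\in\mathcal V$. We define $N_V^{\rm ctrl}$ (for all $s_0$), $N_B^{\rm pred}$ and $N_B^{\rm ctrl}$ in the same way.

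Throughout, $c_k$ and $C_k$ are positive constants that depend only on $k$ and may change from line to line. "Large $h$" means $h\ge h_0(k)$.

The *slack* of column $j$ in the pair $x$ is

$$\gamma_j(x,r)=\phi_j(x)+r_j-Q^r(x)=\max_i\big(\phi_j(x)-\phi_i(x)+r_j-r_i\big)\ge0.\tag{2}$$

Following [4], we say that $j$ *participates* in $x$ at $r$ if this slack is zero. We call $r$ *reduced* if every column participates in some pair at $r$. Each $v\in\mathcal V$ equals $Q^r$ for the reduced vector $r_j=\max_x(v(x)-\phi_j(x))$. We write $r^*$ for the reduced vector of $Q^*$.

For two vectors of the same length let

$$D(r,r')=\max_j(r_j-r'_j).$$

This function satisfies the triangle inequality.

**Lemma 2.** *We have $Q^r\le Q^{r'}+D(r,r')$. Suppose that $j$ attains the maximum in $D(r,r')$ and participates in $x$ at $r$. Then it participates in $x$ at $r'$, and $Q^r(x)-Q^{r'}(x)=D(r,r')$.*

**Proof:** The first claim follows from $r\le r'+D(r,r')\mathbf 1$. For the second,
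$$Q^{r'}(x)\le\phi_j(x)+r_j'=Q^r(x)-D(r,r')\le Q^{r'}(x).\qquad\blacksquare$$

## 4 Lower bounds under bounded variance

In this section and the next, $b=8\delta/h$.

### 4.1 Hard families

Let $\mathcal M_\circ$ be an MDP with action set $Z$, operator $H_\circ$ and optimal functions $Q_\circ,J_\circ$. For each $\theta\in Z$ we choose a function $Q_\theta$, and put

$$J_\theta(s)=\max_aQ_\theta(s,a),\qquad e_\theta=Q_\theta-H_\circ Q_\theta.$$

We also choose an MDP $\mathcal M_\theta$ on the same states and actions, with operator $H_\theta$. Let $\nu_\circ(x)$ and $\nu_\theta(x)$ be the laws of one sample at $x$.

**Definition 3.** The family is *$\iota$-hard* at $s_0$ if the following hold.

- (a) $H_\theta Q=H_\circ Q+e_\theta$ for every $\theta$ and both $Q\in\{Q_\circ,Q_\theta\}$.
- (b) $J_\theta(s_0)\ge J_\circ(s_0)+4\delta$ for every $\theta$.
- (c) $e_\theta(s,a)\le b\,\mathbf 1\{a=\theta\}+b/8$ for all $\theta,s,a$.
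- (d) $|Z|^{-1}\sum_\theta{\rm KL}(\nu_\circ(x)\,\|\,\nu_\theta(x))\le\iota$ for every $x$.

By (a), $H_\theta Q_\theta=Q_\theta$. So $Q_\theta$ is the optimal $Q$ function of $\mathcal M_\theta$.

**Lemma 4.** *Consider an $\iota$-hard family and an algorithm that makes at most $N$ calls.*

1. *If it solves prediction on $\mathcal M_\circ$ and on every $\mathcal M_\theta$, then $N\ge2/(9\iota)$.*
2. *If $|Z|\ge17$ and it solves control on every $\mathcal M_\theta$, then $N\ge1/(50\iota)-5h$.*

**Proof:** Let $P_\circ$ and $P_\theta$ be the laws of a run, and let $N_x$ count the calls at $x$. The chain rule for relative entropy [8, Lemma 15.1] gives
$${\rm KL}(P_\circ\|P_\theta)=\sum_x\mathbf E_\circ[N_x]\,{\rm KL}(\nu_\circ(x)\|\nu_\theta(x)).$$
By (d) and the inequalities of Pinsker and Jensen, any events $E_\theta$ satisfy

$$\frac1{|Z|}\sum_\theta\big(P_\theta(E_\theta)-P_\circ(E_\theta)\big)\le\sqrt{N\iota/2}.\tag{3}$$

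For part 1, let every $E_\theta$ be the event $\max_a\tilde Q(s_0,a)>J_\circ(s_0)+2\delta$. By (b), the left side of (3) is at least $1/3$.

For part 2, fix a policy $u$ in $\mathcal M_\theta$ and put $\pi=h^{-1}\sum_t\alpha^t\Pr(a_t=\theta)$. By (a),
$$(H_\theta Q_\circ)(s,a)=Q_\circ(s,a)+e_\theta(s,a)\le J_\circ(s)+e_\theta(s,a).$$
Hence (1) with $J=J_\circ$, together with (c), gives $J_u(s_0)\le J_\circ(s_0)+8\delta\pi+\delta$. By (b), a $\delta$-optimal policy must have $\pi\ge1/4$.

Now extend the algorithm. After it returns $u$, draw $t\ge0$ with probability $\alpha^t/h$. If $t\le5h$, simulate $u$ for $t$ steps from $s_0$ and guess $a_t$. Otherwise make no guess. Let $E_\theta$ be the event that the guess is $\theta$. Then $P_\theta(E_\theta)\ge\frac23(\frac14-e^{-5})\ge0.16$. These events are disjoint, so the average of $P_\circ(E_\theta)$ is at most $1/17<0.06$. Apply (3) with $N+5h$ in place of $N$. $\blacksquare$

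### 4.2 A hidden point of a grid

Let $Z\subset\mathbf Z^{q+1}$ be a finite set of vectors that all have the same coordinate sum. Then $D(y,a)\ge1$ for distinct $y,a\in Z$. Given a level $L\in\mathbf R$, put

$$\bar D=\max(1,D),\qquad R=\max_{y,a\in Z}\bar D(y,a),\qquad f_\theta(a)=L-bD(a,\theta).$$

Unless stated otherwise, $Z$ is the grid

$$Z=\Big\{\big(y_1,\dots,y_q,-\textstyle\sum_iy_i\big):y_i\in\{1,\dots,m\}\Big\},$$

for which $|Z|=m^q$ and $R\le\max(1,qm)$. For $q=0$ it is a single point.

**Lemma 5.** *Each $f_\theta$ is a $(\min,+)$ combination of the $q+1$ functions $a\mapsto-ba_j$. If the zero function is added to this basis, the span contains every $f_\theta$ and also the zero function. Moreover,*

$$\max_{a\in Z}\big(f_\theta(a)-b\bar D(y,a)\big)=L-b\bar D(y,\theta)=f_\theta(y)-b\,\mathbf 1\{y=\theta\}.\tag{4}$$

**Proof:** The weights $L+b\theta_j$ give $f_\theta$. Since $f_\theta\le L$, the added function may be given weight $L$. To obtain the zero function, give it weight $0$ and give the others large weights.

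For (4), the triangle inequality and $D\ge0$ give $\bar D(y,a)+D(a,\theta)\ge\bar D(y,\theta)$, with equality at $a=\theta$. Finally, $\bar D(y,\theta)=D(y,\theta)+\mathbf 1\{y=\theta\}$. $\blacksquare$

**Example 1.** Let $S=A=Z$ and $L=bh$. In $\mathcal M_\circ$, action $a$ in state $y$ leads to state $a$, with mean reward
$$g(y,a)=b\big(1-\bar D(y,a)\big).$$
These rewards are nonpositive and $g(y,y)=0$. So $J_\circ=0$ and $Q_\circ=g$. Define
$$Q_\theta(y,a)=g(y,a)+f_\theta(a).$$
Add $g$ to each basis function of Lemma 5. Then $q+1$ columns represent all the $Q_\theta$, and $q+2$ columns represent $Q_\circ$ as well.

By (4), $J_\theta(y)=L+b-b\bar D(y,\theta)$. Therefore

$$e_\theta(y,a)=f_\theta(a)-\alpha J_\theta(a)=\begin{cases}b,&a=\theta,\\[2pt]-\,b\,(D(a,\theta)-1)/h,&a\ne\theta.\end{cases}$$

Thus (c) holds, and (b) holds at every state if $R\le1+h/2$. For every pair $x$,

$$\frac1{|Z|}\sum_\theta e_\theta(x)^2\le b^2\Big(\frac1{|Z|}+\frac{(R-1)^2}{h^2}\Big).\tag{5}$$

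Choose $m=\lceil h^{2/(q+2)}\rceil$. For fixed $q$ we then have $R=o(h)$, and the right side of (5) is at most

$$64(1+4q^2)\,\delta^2\,h^{-4+4/(q+2)}.\tag{6}$$

**Theorem 6.** *For $k\ge2$, large $h$ and $\delta\le\sigma$,*

$$N_V^{\rm pred}\ge c_k\frac{\sigma^2h^{4-4/k}}{\delta^2},\qquad N_V^{\rm ctrl}\ge c_k\frac{\sigma^2h^{4-4/(k+1)}}{\delta^2}.$$

*This holds even if the transitions are deterministic and known.*

**Proof:** In Example 1, let $\mathcal M_\theta$ have the transitions of $\mathcal M_\circ$ and mean rewards $g+e_\theta$. Then (a) holds. Let all rewards be Gaussian with variance $\sigma^2$. The relative entropy at $x$ is $e_\theta(x)^2/(2\sigma^2)$, so (d) holds with $\iota$ equal to (6) divided by $2\sigma^2$.

For prediction, take $q=k-2$ and use part 1 of Lemma 4. Part 2 does not require $Q_\circ$ to lie in the span, so for control we may take $q=k-1$. For large $h$ we have $|Z|\ge17$, and the term $5h$ is absorbed because $\delta\le\sigma$. $\blacksquare$

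Example 1 also shows that an exponential dependence on $k$ cannot be avoided. Take for $Z$ the $0/1$ vectors of length $k-1$ with $\lfloor(k-1)/2\rfloor$ ones. Then $R=1$, and (5) gives, for every $h\ge2$,
$$N_V^{\rm pred}\ge\binom{k-1}{\lfloor(k-1)/2\rfloor}\frac{\sigma^2h^2}{144\,\delta^2}.$$

## 5 Lower bounds under bounded rewards

Bounded rewards carry little noise, so we now hide $e_\theta$ in the transitions.

**Lemma 7.** *Let $\mathcal M_\circ$ have deterministic rewards. Suppose that each pair $x$ has two successors $s_x^+,s_x^-$, each of probability at least $p_x$. Suppose that $J(s_x^+)-J(s_x^-)=\Delta_x>0$ for $J=J_\circ$ and for every $J=J_\theta$, and that $|e_\theta(x)|\le p_x\Delta_x/4$. Then there are MDPs $\mathcal M_\theta$, with the rewards of $\mathcal M_\circ$, that satisfy (a) and*

$${\rm KL}(\nu_\circ(x)\|\nu_\theta(x))\le\frac{16\,e_\theta(x)^2}{p_x\Delta_x^2}.$$

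**Proof:** Move the signed mass $\mu=e_\theta(x)/(\alpha\Delta_x)$ from $s_x^-$ to $s_x^+$. This gives (a). Since $\alpha\ge1/2$, we have $|\mu|\le p_x/2$. The relative entropy is at most the $\chi^2$ divergence, which is at most $4\mu^2/p_x$. $\blacksquare$

**Theorem 8.** *For $k\ge2$, large $h$ and $\delta\le1$,*

$$N_B^{\rm pred}\ge c_k\frac{h^{5-4/k}}{\delta^2},\qquad N_B^{\rm ctrl}\ge c_k\frac{h^{5-4/(k+1)}}{\delta^2}.$$

*This holds even if the rewards are deterministic and known.*

**Proof:** Attach a sign $i=\pm1$ to each state of Example 1. At every step the sign flips with probability $1/h$. Add $\frac12+\frac i4$ to the reward, which then lies in $[0,1]$ for large $h$.

Add $h/2+\lambda i$, where $\lambda=h/(4+8\alpha)$, to $Q_\circ$, to every $Q_\theta$ and to every basis function. Since
$$\tfrac h2+\lambda i=\tfrac12+\tfrac i4+\alpha\big(\tfrac h2+\lambda i(1-\tfrac2h)\big),$$
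the function $Q_\circ$ remains optimal and $e_\theta$ is unchanged.

For large $h$ we have $|e_\theta|\le b\le8/h$, so Lemma 7 applies with $p_x=1/h$ and $\Delta_x=2\lambda\ge h/6$. The relative entropy at $x$ is at most $576\,e_\theta(x)^2/h$. Conclude from (6) and Lemma 4, with the same values of $q$ as in Theorem 6. $\blacksquare$

### 5.1 Cancelling the discount

In Example 1 every pair reveals $D(a,\theta)/h$, because the discount shrinks the value of the next state. We now cancel this signal. With probability about $1/h$, the process moves to a state whose value depends *twice* as strongly on $D(a,\theta)$. Rescaled values are also used in [11], for a conventional basis.

The pairs that carry this stronger dependence reveal a signal of their own. However, the minimum in a $(\min,+)$ combination lets us switch the stronger dependence off after $O(R)$ steps. During so short an excursion, the value can fluctuate by order $h/R$ per step while the rewards stay bounded. This noise masks the remaining signal.

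**Example 2.** Let $A=Z$ and $L=b(h-2)$. The states are of two kinds:

- $(y,*,0)$ with $y\in Z$;
- $(y,z,\ell)$ with $y,z\in Z$ and $\ell\in\{0,\dots,2R\}$.

For a pair $x=((y,z,\ell),a)$ write $\ell'=\ell+\bar D(y,a)$. Call $x$ *plain* if $z=*$ or $\ell'>2R$, and *capped* otherwise. The MDP $\mathcal M_\circ$ is as follows.

- A plain pair has reward $b(1-\ell')$. It leads to $(a,a,0)$ with probability $1/(\alpha h)$, and to $(a,*,0)$ otherwise.
- A capped pair has reward $b(1-\ell'/h)$ and leads to $(a,z,\ell')$.

Substitution in the Bellman equation shows that $Q_\circ(x)=b(1-\ell')$ and $J_\circ(y,z,\ell)=-b\ell$.

Put $\kappa_\theta(z)=L-2bD(z,\theta)$ and $\kappa_\theta(*)=+\infty$, and define

$$Q_\theta(x)=\min\big\{\kappa_\theta(z),\ f_\theta(a)+b(1-\ell')\big\}.$$

We use the $2q+3$ basis functions
$$b(1-\ell')-ba_j,\qquad b(1-\ell'),\qquad -2bz_j\qquad(1\le j\le q+1),$$
where the last group is set to a sufficiently large constant when $z=*$. The respective weights $L+b\theta_j$, $L$ and $L+2b\theta_j$ give $Q_\theta$. Weight $0$ on the middle function and large weights on the others give $Q_\circ$.

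**Lemma 9.** *In Example 2, a plain pair has $e_\theta(x)=(1-2/h)\,b\,\mathbf 1\{a=\theta\}$. A capped pair has $|e_\theta(x)|\le b\,\mathbf 1\{a=\theta\}+4Rb/h$.*

**Proof:** By (4),

$$J_\theta(y,z,\ell)=\min\big\{\kappa_\theta(z),\ f_\theta(y)+b(1-\ell)-b\,\mathbf 1\{y=\theta\}\big\}.\tag{7}$$

In particular, $J_\theta(a,*,0)=f_\theta(a)+b\,\mathbf 1\{a\ne\theta\}$ and $J_\theta(a,a,0)=\kappa_\theta(a)$.

Let $x$ be plain. If $\ell'>2R$, then $f_\theta(a)+b(1-\ell')\le L-2bR\le\kappa_\theta(z)$. So $Q_\theta(x)=f_\theta(a)+b(1-\ell')$, and the same is true if $z=*$. The discounted probabilities of the two successors are $1-2/h$ and $1/h$. Using $2f_\theta(a)-\kappa_\theta(a)=L$, we get
$$e_\theta(x)=f_\theta(a)-\Big(1-\frac2h\Big)\big(f_\theta(a)+b\,\mathbf 1\{a\ne\theta\}\big)-\frac{\kappa_\theta(a)}h=\frac Lh-\Big(1-\frac2h\Big)b\,\mathbf 1\{a\ne\theta\}.$$
Since $L/h=(1-2/h)b$, this is the first claim.

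Let $x$ be capped, and put $J'=J_\theta(a,z,\ell')$. By (7),
$$0\le Q_\theta(x)-J'\le b\,\mathbf 1\{a=\theta\},\qquad L-3Rb\le J'\le L.$$
Also
$$e_\theta(x)=\big(Q_\theta(x)-J'\big)+\frac{J'-L-2b+b\ell'}h.$$
As $1\le\ell'\le2R$, the last numerator is at most $4Rb$ in absolute value. $\blacksquare$

**Theorem 10.** *For $k\ge7$, large $h$ and $\delta\le1$, both $N_B^{\rm pred}$ and $N_B^{\rm ctrl}$ are at least*
$$c_k\,\frac{h^{6-24/(k+4)}}{\delta^2}.$$
*This holds even if the rewards are deterministic and known.*

**Proof:** Take Example 2 with $q=\lfloor(k-3)/2\rfloor\ge2$ and $m=\lceil h^{3/(q+4)}\rceil$. Repeat a column if necessary to have exactly $k$. Note that $R\le C_kh^{3/(q+4)}\le C_k\sqrt h$.

We first attach an integer height $i$ to the state.

- At a capped pair the height changes by $+1$ or $-1$, with equal probability.
- At a plain pair it is kept on moving to $(a,*,0)$. On moving to $(a,a,0)$ it is reset to $2R$ or $-2R$, with equal probability.

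We allow $|i|\le4R$ when $z=*$, and $|i|\le2R+\ell$ otherwise. A capped step increases $\ell$ by at least one, so the transitions respect these limits.

Let $\lambda=h/(32R)$. Add $h/2+\lambda i$ to $Q_\circ$, to every $Q_\theta$ and to every basis function. Add $\frac12+\lambda i/h$ to the reward of a capped pair, and $\frac12+2\lambda i/h$ to that of a plain pair. In both cases the added reward equals the added value minus its discounted expectation at the next state. So $Q_\circ$ remains optimal and $e_\theta$ is unchanged.

The added rewards lie in $[\frac14,\frac34]$, and the original ones have absolute value at most $3Rb$. Hence all rewards lie in $[0,1]$ for large $h$.

Take $s_0$ with $z=*$. By (7), $J_\theta(s_0)-J_\circ(s_0)\ge b(h-1-R)$, which gives (b) for large $h$. Lemma 9 gives (c), and also $|e_\theta|\le2b$.

Now apply Lemma 7 to the two successors that differ only in height. At a plain pair we may take $p_x=1/(2h)$ and $\Delta_x=4R\lambda=h/8$. At a capped pair we take $p_x=1/2$ and $\Delta_x=2\lambda=h/(16R)$. The condition $|e_\theta(x)|\le p_x\Delta_x/4$ holds for large $h$. By Lemma 9, condition (d) holds with

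$$\iota\le C_k\,b^2\Big(\frac1{h\,m^q}+\frac{R^2}{h^2m^q}+\frac{R^4}{h^4}\Big)\le C_k\,\delta^2\,h^{-6+12/(q+4)}.$$

Since $q+4\ge(k+4)/2$, Lemma 4 completes the proof. $\blacksquare$

## 6 Sample-based (min,+) schemes for prediction and control

We now show that Theorem 6 is sharp up to logarithms. Throughout this section we work in Model V with $Q^*=Q^{r^*}$.

### 6.1 Variational iteration from samples

We use the median-of-means estimator [10]. To estimate a mean to within $\tau$ from samples of variance at most $v$, form groups of size $\lceil4v/\tau^2\rceil$ and take the median of the group averages. By the inequalities of Chebyshev and Hoeffding, an odd number of groups that is at least $8\ln(1/\eta)$ makes the failure probability at most $\eta$.

To *sample $x$ at accuracy $\tau$* means to draw such groups at $x$, with $v=\sigma^2$. For any $Q$, let $(\hat HQ)(x)$ be the median of the group averages of $G+\alpha\max_aQ(s',a)$. Whatever the samples are, $\hat H$ keeps the monotonicity and shift properties on which [3] rests:

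$$Q\le Q'+t\quad\Longrightarrow\quad(\hat HQ)(x)\le(\hat HQ')(x)+\alpha t\qquad(t\in\mathbf R).\tag{8}$$

For this reason we need concentration only at the single function $Q^*$. Call the samples at $x$ *good* if $|(\hat HQ^*)(x)-Q^*(x)|\le\tau$. Suppose that $\tau\le\sigma$ and that at most $K$ pairs are sampled, possibly adaptively. By a union bound, all their samples are good with probability at least $11/12$ at a cost of

$$O\big(K\log(2K)\,\sigma^2/\tau^2\big)\ \text{ calls}.\tag{9}$$

For a nonempty set $X$ of sampled pairs, define
$$F_X(r)_j=\max_{x\in X}\big((\hat HQ^r)(x)-\phi_j(x)\big).$$
Iterating $F_X$ is VAQI with $\hat H$ in place of $H$. Its test functions are the $(\min,+)$ indicators of the pairs in $X$. The next lemma is the error analysis of [3] in this setting.

**Lemma 11.** *Suppose that the samples in $X$ are good at accuracy $\tau$. Suppose also that each column $j$ has $\gamma_j(x,r^*)\le\beta$ for some $x\in X$. Then $F_X$ has a unique fixed point $\tilde r$, and $\|Q^{\tilde r}-Q^*\|_\infty\le h(\beta+\tau)$.*

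**Proof:** By Lemma 2 and (8), $F_X$ is an $\alpha$-contraction in the max norm. Since $Q^*(x)-\phi_j(x)=r_j^*-\gamma_j(x,r^*)$, we have $\|F_X(r^*)-r^*\|_\infty\le\beta+\tau$. Hence $\|\tilde r-r^*\|_\infty\le h(\beta+\tau)$, and Lemma 2 gives the claim. $\blacksquare$

Taking all pairs, with $\beta=0$ and $\tau=\delta/h$, gives the cost of AQI quoted in the introduction. To use fewer pairs, we first locate $r^*$ roughly.

### 6.2 Locating the weight vector

For the current set $X$ of sampled pairs, define
$$\mathcal A=\{r\text{ reduced}:|Q^r(x)-(\hat HQ^r)(x)|\le\tau\text{ for all }x\in X\},$$
$$U(r)=\{j:j\text{ participates in some }x\in X\text{ at }r\}.$$
Labelling each $r$ by a subset of the columns is in the spirit of the pigeonhole proof of the Erdős–Szekeres theorem [6].

> **Algorithm 1: Localization at accuracy $\tau$**
>
> 1. Sample one arbitrary pair, and let $X$ consist of it.
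> 2. List the subsets $U_1,\dots,U_{2^k}$ of $\{1,\dots,k\}$ in order of nondecreasing size.
> 3. For $t=1,\dots,2^k$, if $\{r\in\mathcal A:U(r)\supseteq U_t\}$ is nonempty:
>    - Choose a *centre* $\bar r$ in this set with the largest coordinate sum.
>    - For each $j\notin U_t$, choose a pair in which $j$ participates at $\bar r$. If the pair is new, sample it and add it to $X$.
> 4. Return all the centres.

The largest sum in step 3 is attained, because the set in question is compact. It is closed by continuity. For reduced $r$, the differences $r_i-r_j$ are bounded in terms of $\Phi$. Adding a constant to all coordinates of $r$ changes $Q^r(x)-(\hat HQ^r)(x)$ by that constant divided by $h$. So the first sampled pair makes $\mathcal A$ bounded.

**Lemma 12.** *Algorithm 1 samples at most $1+k2^{k-1}$ pairs and returns at most $2^k$ centres. If all its samples are good, some centre satisfies $\|\bar r-r^*\|_\infty\le2kh\tau$.*

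**Proof:** The counts follow from $\sum_t(k-|U_t|)=k2^{k-1}$. If the samples are good, then $r^*\in\mathcal A$ throughout.

Let $I(t)$ be the position of $U(r^*)$ in the list after round $t$, and let $I(0)$ be its position before round 1. The set $U(r^*)$ only grows, so $I$ is nondecreasing. Take the first $t\ge1$ with $I(t)\le t$, which exists because $I\le2^k$. Then $t\le I(t-1)\le I(t)\le t$. So $U(r^*)=U_t$ both before and after round $t$. In particular this round has a centre $\bar r$, and $\sum_jr_j^*\le\sum_j\bar r_j$.

Let $j$ attain the maximum in $D(\bar r,r^*)$. After the round, every column participates in some pair of $X$ at $\bar r$. By Lemma 2, $j\in U(r^*)=U_t$.

Since $U(\bar r)\supseteq U_t$ before the round, $j$ participates at $\bar r$ in a pair $x$ that had already been sampled. Both $\bar r$ and $r^*$ satisfy the constraint of $\mathcal A$ at this pair. Lemma 2 and (8) give
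$$D(\bar r,r^*)=Q^{\bar r}(x)-Q^*(x)\le2\tau+\alpha D(\bar r,r^*).$$
Hence every coordinate of $\bar r-r^*$ is at most $2h\tau$. These coordinates have a nonnegative sum, so each is at least $-2(k-1)h\tau$. $\blacksquare$

**Lemma 13.** *Let $k\ge2$, $\bar r\in\mathbf R^k$ and $\beta>0$, and let $m\ge1$ be an integer. There is a set of at most $k(4m+1)^{k-2}$ pairs with the following property. For every reduced $r$ with $\|r-\bar r\|_\infty\le m\beta$, and every $j$, some pair $x$ of the set has $\gamma_j(x,r)\le\beta$.*

**Proof:** Fix $j$. Give each such $r$ the label
$$y(r)=\Big(\big\lfloor(r_i-r_j-\bar r_i+\bar r_j)/\beta\big\rfloor\Big)_{i\ne j}\in\{-2m,\dots,2m\}^{k-1}.$$
Among the labels that occur, consider those that are minimal in the coordinatewise order. Two of them cannot differ only in the last coordinate, so there are at most $(4m+1)^{k-2}$. For each, choose a vector $r'$ with that label and a pair $x$ with $\gamma_j(x,r')=0$.

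Every $r$ has $y(r)\ge y(r')$ for some chosen $r'$. Then $r_j-r_i\le r_j'-r_i'+\beta$ for all $i$, and (2) gives $\gamma_j(x,r)\le\beta$. Take the union over $j$. $\blacksquare$

### 6.3 Prediction and control

In the schemes below, if a failure of the samples leaves no centre or no candidate, the output is arbitrary.

**Theorem 14.** *For $k\ge2$, $h\ge2$ and $\delta\le\sigma$,*
$$N_V^{\rm pred}\le C_k\frac{\sigma^2h^{4-4/k}\log h}{\delta^2}.$$
*The scheme succeeds with probability at least $5/6$.*

**Proof:** Let $\beta=\delta/(2h)$ and $m=\lceil h^{2/k}\rceil$. Run Algorithm 1 with $\tau=m\beta/(2kh)\le\sigma$. By (9), this costs at most $C_k\sigma^2h^4/(m^2\delta^2)$ calls. With probability at least $11/12$, some centre lies within $m\beta$ of $r^*$.

Let $X$ be the union, over all centres, of the sets given by Lemma 13. It has at most $C_kh^{2-4/k}$ pairs. Sample them afresh at accuracy $\beta$. By (9), this costs at most $C_k\sigma^2h^{4-4/k}\log h/\delta^2$ calls and fails with probability at most $1/12$. By Lemma 11, the fixed point of $F_X$ gives error at most $2h\beta=\delta$. $\blacksquare$

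**Theorem 15.** *For $k\ge2$, $h\ge2$ and $\delta\le\sigma$,*
$$N_V^{\rm ctrl}\le C_k\frac{\sigma^2h^{4-4/(k+1)}\log^2h}{\delta^2}.$$

**Proof:** We build a short list of policies and compare them by simulation.

*The list.* Let $\beta=\delta/(8h)$ and $m=\lceil h^{2/(k+1)}\rceil$. Run Algorithm 1 with $\tau=m\beta/(2kh)$. For each centre $\bar r$ and each $y\in\{-2m,\dots,2m\}^{k-1}$, list a policy that is greedy for $Q^r$, where $r=\bar r+\beta(y,0)$. The list has at most $C_kh^{2-4/(k+1)}$ entries.

If a centre is within $m\beta$ of $r^*$, then for one of these $r$ all coordinates of $r^*-r$ lie in an interval of length $\beta$. By Lemma 2, so do all values of $Q^*-Q^r$. The corresponding policy $u_0$ therefore satisfies $J^*(s)-Q^*(s,u_0(s))\le\beta$ at every state.

Next obtain $\tilde Q$ from Theorem 14, and put $\tilde J(s)=\max_a\tilde Q(s,a)$. Discard $u$ if $\tilde J(s)-\tilde Q(s,u(s))>3\delta$ at some state. If $\|\tilde Q-Q^*\|_\infty\le\delta$, then $u_0$ is kept, and every kept policy has $J^*(s)-Q^*(s,u(s))\le5\delta$ at every state.

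*One trajectory.* Run a kept policy $u$ from $s_0$ for $T=\lceil h\ln(96h)\rceil$ steps, and record
$$Y=\sum_{t<T}\alpha^tG_t+\alpha^T\tilde J(s_T).$$
For the analysis, continue the trajectory forever and put
$$\Xi=\sum_{t<T}\alpha^t\big(G_t+\alpha J^*(s_{t+1})-Q^*(x_t)\big),\qquad\Lambda=\sum_{t\ge0}\alpha^t\big(J^*(s_t)-Q^*(x_t)\big).$$
Telescoping gives $Y=J^*(s_0)+\Xi-\Lambda+\zeta$, where $|\zeta|\le\alpha^T(5h+1)\delta\le\delta/16$.

The terms of $\Xi$ are martingale differences, so $\mathbf E\Xi=0$ and $\operatorname{Var}\Xi\le h\sigma^2$. By (1), $\mathbf E\Lambda$ equals the loss $\rho_u=J^*(s_0)-J_u(s_0)$. Since $0\le\Lambda\le5h\delta$, we have $\operatorname{Var}\Lambda\le5h\delta\rho_u$. Using $\delta\le\sigma$,
$$\operatorname{Var}(\Xi-\Lambda)\le2h\sigma^2+10h\delta\rho_u\le5h(\sigma/\delta)^2(\delta+\rho_u)^2.$$

*Selection.* Score each kept policy by a median of means of $Y$, using $C_k\log h$ groups of $\lceil5120\,h\sigma^2/\delta^2\rceil$ trajectories. This group size gives accuracy $(\delta+\rho_u)/16$ for the mean of $\Xi-\Lambda$. The term $\zeta$ moves a score by at most $\delta/16$. So, with probability at least $11/12$, every score is within $\delta/8+\rho_u/16$ of $J_u(s_0)$.

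Return the policy $u$ with the highest score. Since $\rho_{u_0}\le h\beta=\delta/8$, comparison with $u_0$ gives
$$\tfrac{15}{16}\rho_u\le\tfrac{17}{16}\cdot\tfrac\delta8+\tfrac\delta4,$$
and so $\rho_u<\delta$.

The total failure probability is at most $\frac1{12}+\frac16+\frac1{12}=\frac13$. Scoring costs at most $C_k\sigma^2h^2\log^2h/\delta^2$ calls per policy, which gives the stated bound. Localization and prediction also fit within that bound. $\blacksquare$

**Corollary 1.** *Fix $k\ge2$, and let $h$ be large and $\delta\le1$. Then both $N=N_B^{\rm pred}$ and $N=N_B^{\rm ctrl}$ satisfy*
$$c_k\,\frac{h^{6-24/(k+4)}}{\delta^2}\ \le\ N\ \le\ C_k\,\frac{h^{6-4/(k+1)}\log^2h}{\delta^2}.$$

**Proof:** In Model B we have $G+\alpha J^*(s')\in[0,h]$, so Theorems 14 and 15 apply with $\sigma=h$. The lower bound is Theorem 10 for $k\ge7$. For $2\le k\le6$ it follows from Theorem 8, since $5-4/k\ge6-24/(k+4)$ in that range. $\blacksquare$

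In Model V the exponents of $h$ are thus known exactly for every $k\ge2$. In Model B we have found their limit as $k$ grows, and the order $1/k$ of their distance from that limit. We have not determined their exact values for a given $k$.
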